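# A direct proof of strong convergence of a viscosity iterative algorithm in a real $q$-uniformly smooth Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Cai on a viscosity algorithm for two inverse-strongly accretive operators and a strict pseudocontraction in a real $q$-uniformly smooth Banach space. The hypotheses are unchanged: the domain is a sunny nonexpansive retract, a common solution exists, and the step sizes and control sequences satisfy Cai's conditions. The known proof transfers convergence from an implicit path to the iterates. Ours needs no implicit path. It finds the limit by minimizing weighted averages of distances to the iterates, and one scalar recursion then gives convergence of the whole sequence. Convergence of the implicit path in these spaces follows as an application.

**MSC:** 47H09; 47H10; 47J25

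**Keywords:** strong convergence; viscosity approximation; variational inequality; asymptotic center; $q$-uniformly smooth Banach space

## 1 Introduction

Throughout, $X$ is a real $q$-uniformly smooth Banach space, $1<q\le 2$, and $C$ is a nonempty closed convex subset of $X$. We write $F(T)$ for the fixed point set of a mapping $T$. The generalized duality mapping $j_q:X\to X^*$ is determined by
$$\langle x,j_q(x)\rangle=\|x\|^q,\qquad \|j_q(x)\|=\|x\|^{q-1}.$$

A mapping is *nonexpansive* if it is $1$-Lipschitzian, and an *$\eta$-contraction* if it is $\eta$-Lipschitzian with $0<\eta<1$. An operator $A:C\to X$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{1.1}$$
A mapping $T:C\to C$ is a *$\delta$-strict pseudocontraction*, where $0<\delta<1$, if
$$\langle Tx-Ty,j_q(x-y)\rangle\le\|x-y\|^q-\delta\|(I-T)x-(I-T)y\|^q,\quad\forall x,y\in C.\tag{1.2}$$
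Equivalently, $I-T$ is $\delta$-inverse-strongly accretive.

Given $A,B:C\to X$ and $\lambda,\mu>0$, the general system of variational inequalities asks for $x^*,y^*\in C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j_q(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j_q(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.3}$$
When $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$, this system is studied through the fixed points of
$$G=Q_C(I-\lambda A)Q_C(I-\mu B).\tag{1.4}$$

Ceng *et al.* [1] treated (1.3) in Hilbert spaces, and Yao *et al.* [2] treated a Banach space version. Cai [3, Theorem 3.1] proved that a viscosity algorithm converges strongly to a common fixed point of $G$ and a strict pseudocontraction. Cai's proof rewrites the algorithm as
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nWx_n,\tag{1.5}$$
with $f$ a contraction and $W$ nonexpansive, and then takes four steps.

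- (a) Suzuki's lemma [4] gives $x_n-Wx_n\to0$.
- (b) The implicit path $\xi_s=sf(\xi_s)+(1-s)W\xi_s$ converges to some $z\in F(W)$ as $s\to0$. This is Reich's theorem [5], in the viscosity form due to Xu [6].
- (c) A double limit in $n$ and $s$ gives $\limsup_n\langle f(z)-z,j_q(x_n-z)\rangle\le0$.
- (d) A recursive estimate gives $x_n\to z$.

This is the standard route for iterations of this kind; see Shioji and Takahashi [7], Yao *et al.* [8], Suzuki [9], and Aoyama and Toyoda [10]. Its main weight lies in (b). The simplest proof of (b) known to us is that of Morales [11], reproduced in [12, Section 3]. It uses the fixed point property of $X$ to find a fixed point in an asymptotic center, extracts a convergent subsequence of the path, and then shows that all subsequential limits agree.

In this paper, we prove Cai's theorem without (b) and (c). We average the functions $\|x_n-\cdot\|^q$ with weights taken from the algorithm itself. The term that (c) is designed to control then cancels. Only three textbook facts about $q$-uniformly smooth spaces are quoted, and every lemma is proved in full.

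## 2 Preliminaries

The $q$-uniform smoothness of $X$ means that the modulus
$$\rho_X(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}$$
is bounded by a constant multiple of $t^q$. We use three standard consequences (see [13, 14]). The space $X$ is reflexive; $j_q$ is norm-to-norm uniformly continuous on bounded sets; and there is $C_q>0$ with
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q,\quad\forall x,y\in X.\tag{2.1}$$
This is the constant in Cai's step size conditions, which read
$$0<\lambda\le\Big(\frac{q\alpha}{C_q}\Big)^{\frac1{q-1}},\qquad 0<\mu\le\Big(\frac{q\beta}{C_q}\Big)^{\frac1{q-1}},\qquad 0<\theta<\min\Big\{1,\Big(\frac{q\delta}{C_q}\Big)^{\frac1{q-1}}\Big\}.\tag{2.2}$$

A retraction $Q_C$ of $X$ onto $C$ is *sunny* if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for all $x\in X$ and $t\ge0$. The symbol $o(1)$ denotes a sequence of numbers or vectors that tends to zero in norm.

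The four lemmas below are known. We include short proofs so that no part of the argument is left to a citation. The first is the usual recursion lemma (cf. [6]), with no sign condition on the sequence.

**Lemma 2.1** *Let $\varepsilon_n\in[0,1]$ with $\sum\varepsilon_n=\infty$, and let $L\in\mathbb R$. If real numbers $s_n$ satisfy $s_{n+1}\le(1-\varepsilon_n)s_n+\varepsilon_n(L+o(1))$, then $\limsup_n s_n\le L$.*

*Proof* Let $L'>L$. For large $n$ we have $(s_{n+1}-L')^+\le(1-\varepsilon_n)(s_n-L')^+$. Since $\prod_{n\ge N}(1-\varepsilon_n)=0$ for every $N$, it follows that $(s_n-L')^+\to0$. $\square$

The second lemma is a perturbed form of Ishikawa's theorem [15], usually deduced from [4]. The idea of following one functional backwards along the orbit goes back to Edelstein and O'Brien [16].

**Lemma 2.2** *Let $W:C\to C$ be nonexpansive and let $\{x_n\}\subset C$ be bounded. Suppose that*
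$$x_{n+1}=x_n+\gamma_n(Wx_n-x_n)+o(1),$$
*where $\tau\le\gamma_n\le1-\tau$ for some $\tau>0$ and all large $n$. Then $Wx_n-x_n\to0$.*

*Proof* Put $d_n=Wx_n-x_n$ and $D=\limsup_n\|d_n\|<\infty$. The vector
$$d_{n+1}-(1-\gamma_n)d_n=Wx_{n+1}-Wx_n+o(1)$$
has norm at most $\gamma_nD+o(1)$. Hence, uniformly for $\ell$ in the unit ball of $X^*$,
$$(1-\gamma_n)\big(D-\ell(d_n)\big)\le D-\ell(d_{n+1})+o(1).\tag{2.3}$$

Choose $n_k\to\infty$ and $\|\ell_k\|\le1$ with $\ell_k(d_{n_k})\to D$. If $\ell_k(d_{n_k-i})\to D$ for some fixed $i\ge0$, then (2.3) gives $\liminf_k\ell_k(d_{n_k-i-1})\ge D$, and the upper limit is at most $D$ by the definition of $D$. By induction, $\ell_k(d_{n_k-i})\to D$ for every $i$. Thus, for each fixed $m$, as $k\to\infty$,
$$\operatorname{diam}\{x_n\}\ge\ell_k(x_{n_k}-x_{n_k-m})=\sum_{i=1}^m\gamma_{n_k-i}\,\ell_k(d_{n_k-i})+o(1)\ge m\tau D+o(1).$$
Since $m$ is arbitrary, $D=0$. $\square$

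The third lemma is due to Baillon [17]. The proof condenses the classical arguments with minimal invariant sets and normal structure; see Turett [18] and Goebel and Kirk [19].

**Lemma 2.3** *If $K\subset X$ is nonempty, bounded, closed and convex, then every nonexpansive $W:K\to K$ has a fixed point.*

*Proof* By weak compactness and Zorn's lemma, we may assume that $K$ is minimal among nonempty closed convex $W$-invariant sets. Lemma 2.2, applied to an orbit of $\frac12(I+W)$, gives $u_n\in K$ with $u_n-Wu_n\to0$. After passing to a subsequence and translating, we may assume that $u_n\to0\in K$ weakly and that $\|u_n\|\to r$.

The function $g(y)=\limsup_n\|u_n-y\|$ is continuous and convex on $K$, and $g(Wy)\le g(y)$. By minimality, each of its nonempty sublevel sets equals $K$. So $g$ is constant, with value $g(0)=r$.

Let $y\in K$ and $0<t<1$. Applying (2.1) to $(y-u_n)\pm t(y+u_n)$ and adding, we get
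$$\|(1+t)y-(1-t)u_n\|^q+(1+t)^q\Big\|\frac{1-t}{1+t}\,y-u_n\Big\|^q\le2\|y-u_n\|^q+2C_qt^q\|y+u_n\|^q.$$
Take upper limits in $n$. Weak lower semicontinuity applies to the first term, and $\frac{1-t}{1+t}y\in K$ in the second, so
$$(1+t)^q(\|y\|^q+r^q)\le2r^q+2C_qt^q(\|y\|+r)^q.$$
Put $y=u_m$ and let $m\to\infty$. Since $(1+t)^q\ge1+qt$, we obtain $qr^q\le2^qC_qt^{q-1}r^q$. Letting $t\to0$ gives $r=0$. Thus $u_n\to0$ in norm, and $W0=0$. $\square$

The last lemma is Cai's reduction to a single mapping [3].

**Lemma 2.4** *Let $Q_C$ be a nonexpansive retraction of $X$ onto $C$. Let $A,B:C\to X$ be $\alpha$- and $\beta$-inverse-strongly accretive, respectively, and let $T:C\to C$ be a $\delta$-strict pseudocontraction. Assume (2.2) and $F:=F(G)\cap F(T)\ne\emptyset$. Put $T_\theta=(1-\theta)I+\theta T$. Then $W=T_\theta G:C\to C$ is nonexpansive and $F(W)=F$.*

*Proof* If $U$ is $\sigma$-inverse-strongly accretive and $s>0$, then (2.1) gives
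$$\|(I-sU)x-(I-sU)y\|^q\le\|x-y\|^q-s(q\sigma-C_qs^{q-1})\|Ux-Uy\|^q.\tag{2.4}$$
By (2.2), the mappings $I-\lambda A$, $I-\mu B$ and $T_\theta=I-\theta(I-T)$ are nonexpansive. Hence so are $G$ and $W$.

Clearly $F\subset F(W)$. Conversely, let $Wx=x$ and pick $p\in F$. With $c_0=\theta(q\delta-C_q\theta^{q-1})>0$, (2.4) gives
$$\|x-p\|^q=\|T_\theta Gx-T_\theta p\|^q\le\|Gx-p\|^q-c_0\|Gx-TGx\|^q.$$
Since $\|Gx-p\|\le\|x-p\|$, we get $TGx=Gx$. Then $x=T_\theta Gx=Gx$, and so $x\in F$. $\square$

## 3 Main results

**Theorem 3.1** (Cai [3]) *Let $C$ be a closed convex subset of a real $q$-uniformly smooth Banach space $X$, and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Let $A,B:C\to X$ be $\alpha$- and $\beta$-inverse-strongly accretive, respectively. Let $T:C\to C$ be a $\delta$-strict pseudocontraction and $f:C\to C$ an $\eta$-contraction. Assume that $\lambda,\mu,\theta$ satisfy (2.2) and that $F:=F(G)\cap F(T)\neq\emptyset$, with $G$ as in (1.4). Starting from any $x_1\in C$, define*
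$$\begin{cases}y_n=Q_C(x_n-\mu Bx_n),\\ z_n=Q_C(y_n-\lambda Ay_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big((1-\theta)z_n+\theta Tz_n\big),\end{cases}\tag{3.1}$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and*

- (i) $\alpha_n+\beta_n+\gamma_n=1$;
- (ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Then $\{x_n\}$ converges strongly to the unique point $z=Q(f)\in F$ such that*
$$\langle(I-f)z,j_q(z-p)\rangle\le0,\quad\forall p\in F.\tag{3.2}$$

*Proof* By Lemma 2.4, (3.1) has the form (1.5), with $W$ nonexpansive and $F(W)=F$. Put
$$\kappa=1-\eta,\qquad\varepsilon_n=\kappa\alpha_n.$$

**First we estimate one step of the iteration.** For $p\in F$, the triangle inequality gives
$$\|x_{n+1}-p\|\le(1-\varepsilon_n)\|x_n-p\|+\varepsilon_n\|f(p)-p\|/\kappa,$$
so $\{x_n\}$ is bounded. Write
$$x_{n+1}=v_n+\alpha_n(f(x_n)-x_n),\qquad v_n=x_n+\gamma_n(Wx_n-x_n).$$
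By (i)–(iii), Lemma 2.2 applies. Thus $Wx_n-x_n\to0$, and so $v_n-x_n\to0$. Also $\|v_n-p\|\le\|x_n-p\|$. Apply (2.1) to $(v_n-p)+\alpha_n(f(x_n)-x_n)$. Since $\alpha_n^{q-1}\to0$ and $j_q(v_n-p)-j_q(x_n-p)\to0$, we obtain, for each $p\in F$,
$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q+q\alpha_n\big(\langle f(x_n)-x_n,j_q(x_n-p)\rangle+o(1)\big).\tag{3.3}$$

**Next we choose the point $z$.** For $y\in C$, define
$$\varphi_1(y)=\|x_1-y\|^q,\qquad\varphi_{n+1}(y)=(1-\varepsilon_n)\varphi_n(y)+\varepsilon_n\|x_n-y\|^q,\tag{3.4}$$
and let $\varphi(y)=\limsup_n\varphi_n(y)$. Each $\varphi_n$ is a convex combination of the functions $\|x_k-\cdot\|^q$, and $\{x_k\}$ is bounded. Hence $\varphi$ is nonnegative, convex, Lipschitzian on bounded sets, and tends to infinity with $\|y\|$. By reflexivity, its set $K$ of minimizers on $C$ is nonempty, bounded, closed and convex.

Since $Wx_n-x_n\to0$, we have $\|x_n-Wy\|^q\le\|x_n-y\|^q+o(1)$ for each $y\in C$. Lemma 2.1, applied to $\varphi_n(Wy)-\varphi_n(y)$ with $L=0$, gives $\varphi(Wy)\le\varphi(y)$. Thus $W(K)\subset K$, and Lemma 2.3 provides a point $z\in K\cap F$.

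**Now we show that $x_n\to z$.** Fix $t\in(0,1)$, let $w=z+t(f(z)-z)\in C$, and put
$$a_n=\|x_n-z\|^q,\qquad b_n=\langle f(z)-z,j_q(x_n-z)\rangle,\qquad M=C_q\|f(z)-z\|^q.$$
Since $f$ is an $\eta$-contraction, $\langle f(x_n)-x_n,j_q(x_n-z)\rangle\le b_n-\kappa a_n$. So (3.3) and (2.1) give, respectively,
$$a_{n+1}-a_n\le q\alpha_n\big(b_n-\kappa a_n+o(1)\big),\qquad\|x_n-w\|^q\le a_n-qtb_n+Mt^q.\tag{3.5}$$
The term $b_n$ enters these inequalities with opposite signs. To cancel it, put $c=(q-1)\kappa\in(0,1)$ and
$$s_n=\varphi_n(w)-(1-ct)\varphi_n(z)+\kappa ta_n.$$
By (3.4), (3.5) and the identity $c+\kappa=q\kappa$,
$$\begin{aligned}s_{n+1}-(1-\varepsilon_n)s_n&=\varepsilon_n\big(\|x_n-w\|^q-a_n+q\kappa ta_n\big)+\kappa t(a_{n+1}-a_n)\\&\le\varepsilon_n\big(Mt^q-qt(b_n-\kappa a_n)\big)+\varepsilon_n\,qt\big(b_n-\kappa a_n+o(1)\big)\\&=\varepsilon_n\big(Mt^q+o(1)\big).\end{aligned}$$
Lemma 2.1 yields $\limsup_ns_n\le Mt^q$. Since $\varphi_n(w)$ and $a_n$ are nonnegative, it follows that
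$$\max\Big\{\varphi(w),\ \kappa t\limsup_{n}a_n\Big\}\le(1-ct)\varphi(z)+Mt^q.\tag{3.6}$$
As $z$ minimizes $\varphi$, we have $\varphi(z)\le\varphi(w)$, so (3.6) gives $c\varphi(z)\le Mt^{q-1}$. This holds for all $t\in(0,1)$, hence $\varphi(z)=0$. Then (3.6) gives $\kappa\limsup_na_n\le Mt^{q-1}$ for all $t\in(0,1)$. Therefore $x_n\to z$.

**Finally we verify (3.2).** For $p\in F$, the pairing in (3.3) tends to $\langle f(z)-z,j_q(z-p)\rangle$. If this limit were negative, summing (3.3) and using $\sum\alpha_n=\infty$ would give $\|x_n-p\|^q\to-\infty$, which is impossible. So (3.2) holds. If $z'\in F$ also satisfies (3.2), adding the two inequalities gives
$$\kappa\|z-z'\|^q\le\langle(I-f)z-(I-f)z',j_q(z-z')\rangle\le0,$$
and $z'=z$. $\square$

**Corollary 3.2** *Let $C$ be any nonempty closed convex subset of a real $q$-uniformly smooth Banach space. Let $W:C\to C$ be nonexpansive with $F:=F(W)\ne\emptyset$, and let $f:C\to C$ be an $\eta$-contraction. If $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy (i)–(iii), then for every $x_1\in C$ the sequence (1.5) converges strongly to the unique solution $z\in F$ of (3.2).*

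*Proof* After its first sentence, the proof of Theorem 3.1 uses only these assumptions. $\square$

**Remark 3.3** The proof compares with the earlier ones as follows.

- (i) The hypotheses are those of [3, Theorem 3.1], including the endpoint values of $\lambda$ and $\mu$. Neither strict convexity of $X$ nor weak continuity of $j_q$ is assumed.
- (ii) The content of Lemmas 2.1–2.4 is also needed in the known proof, where Lemma 2.3 enters through Reich's theorem.
- (iii) The implicit path, the extraction and comparison of its subsequential limits, and the double limit in (c) are all removed. No Banach limit is used. The single estimate (3.6) does the work of (b), (c) and (d).
- (iv) The device of choosing a fixed point among the minimizers of a convex functional, and moving it towards the anchor, comes from Reich [5]. Its form with upper limits is due to Morales [11]. Both apply it to the implicit path. Taking means along explicit iterates is also an established idea, in the form of Banach limits (see, e.g., [7]). What we have not found in earlier work is the choice of weights (3.4) and the resulting cancellation of $b_n$.

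## 4 Applications

(I) Application to the implicit path.

The proof in [3] introduces $Q(f)$ as the limit of the implicit path. The usual order can now be reversed: the $q$-uniformly smooth case of the theorem of Reich and Xu [5, 6] follows from the explicit iteration. In particular, the two descriptions of $Q(f)$ agree.

**Theorem 4.1** *Let $C$, $W$, $f$ and $z$ be as in Corollary 3.2. For $s\in(0,1)$, let $\xi_s$ be the fixed point of the contraction $sf+(1-s)W$. Then $\xi_s\to z$ as $s\to0$.*

*Proof* Pairing $\xi_s-z=s(f(\xi_s)-z)+(1-s)(W\xi_s-z)$ with $j_q(\xi_s-z)$ gives
$$\kappa\|\xi_s-z\|^q\le\langle f(z)-z,j_q(\xi_s-z)\rangle.\tag{4.1}$$
Hence $\{\xi_s\}$ is bounded, and $\|\xi_s-W\xi_s\|=s\|f(\xi_s)-W\xi_s\|=O(s)$.

Take any sequence $\{x_n\}$ as in Corollary 3.2, and repeat the derivation of (3.3) with $\xi_s$ in place of $p$. This time $\|v_n-\xi_s\|\le\|x_n-\xi_s\|+\|\xi_s-W\xi_s\|$. Using $x_n\to z$, $v_n\to z$, the uniform continuity of $j_q$ on bounded sets and (4.1), we obtain
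$$\|x_{n+1}-\xi_s\|^q\le\|x_n-\xi_s\|^q+Ls-q\alpha_n\big(\kappa\|\xi_s-z\|^q-e_n\big),$$
where the constant $L$ and the sequence $e_n\to0$ do not depend on $s$. Summing over $n\le N$ and letting $s\to0$ gives
$$q\kappa\Big(\sum_{n\le N}\alpha_n\Big)\limsup_{s\to0}\|\xi_s-z\|^q\le\sup_s\|x_1-\xi_s\|^q+q\sum_{n\le N}\alpha_ne_n.$$
Divide by $\sum_{n\le N}\alpha_n$ and let $N\to\infty$. $\square$

(II) Application to common fixed points.

We also recover [3, Theorem 4.3], on which Cai's application to equilibrium problems rests.

**Theorem 4.2** *Let $X$, $C$, $T$, $f$, $\theta$ and the control sequences be as in Theorem 3.1. Let $S:C\to C$ be nonexpansive, and now put $F:=F(S)\cap F(T)$. If $F\ne\emptyset$, then for every $x_1\in C$ the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_\theta Sx_n$$
*converges strongly to the unique solution $z\in F$ of (3.2).*

*Proof* The argument of Lemma 2.4, with $S$ in place of $G$, shows that $W=T_\theta S$ is nonexpansive and $F(W)=F$. Apply Corollary 3.2. $\square$
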